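# Step Sizes Alone Accelerate Incremental Gradient Descent on Smooth Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $m$ sensors estimates a parameter by passing a single iterate around a cycle, each sensor taking one noisy gradient step on its own cost. With one step size per cycle, differences between the sensors cause a worst-case error of order $1/n$ after $n$ cycles, even without noise. We show that this limit is due to the step sizes. Suppose that the problem is unconstrained, that the local costs have Lipschitz gradients and Hessians, and that their average is strongly convex. For any $n$ cycles with prescribed visiting orders, we construct nonnegative, data-independent step sizes whose last iterate has expected error $O(\log^2 n/n^2+1/(mn)+\sigma/\sqrt{mn})$, where $\sigma^2$ bounds the noise variance. No extra memory or communication is used. If the order is drawn at random once, a decreasing schedule attains the last two terms, up to logarithms, after polylogarithmically many cycles. Both rates are optimal up to logarithms for the last iterate and for step sizes in $[0,1/L]$, where $L$ is the Lipschitz constant of the gradients. The noise-free lower bounds hold for a two-dimensional least squares problem, even when the step sizes are chosen with full knowledge of the costs.

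## I. INTRODUCTION

Incremental gradient methods are among the simplest ways to fit a model to data held by many agents [2], [3]. One vector travels through the network, and each agent corrects it using its own data. Ram, Nedić and Veeravalli [1] combined this idea with stochastic approximation to obtain the Incremental Robbins-Monro Gradient (IRMG) algorithm. They pointed out that it makes two approximations, one to become recursive and one to become distributed. The cost of the first is well understood. This paper is about the smallest possible cost of the second.

Sensor $i$ observes independent copies of a random variable $R_i$, and the network seeks

$$x^*=\arg\min_{x\in\mathbb R^d}f(x),\qquad f=\frac1m\sum_{i=1}^m f_i,\qquad f_i(x)=E[g_i(x,R_i)].$$

In the regression of a spatial field, $g_i$ measures the misfit of the model at the location of sensor $i$. At hop $t$ the iterate is at sensor $i_t$, which computes

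$$z_t=z_{t-1}-\alpha_t\,[\nabla f_{i_t}(z_{t-1})+\xi_t].\tag{1}$$

Here $\xi_t$ is the noise in the measured gradient. We call $i_1,\dots,i_T$ the *route*. A *cycle* is a block of $m$ hops that visits every sensor once, so $n$ cycles take $T=mn$ hops. On a ring, all cycles have the same order.

A fusion center with all $T$ measurements has an error of order $\sigma/\sqrt T$. Recursion (1) has an additional error, because the individual gradients need not vanish at $x^*$. This happens whenever the model describes the field only approximately. We call the error that remains without noise the *incremental error*. All rates below refer to the distance $\|z_T-x^*\|$ for smooth strongly convex problems.

For a fixed order, the incremental error is $O(1/n)$. This is tight for polynomially decaying step sizes [4] and for constant ones [5]. Faster rates have been obtained by changing the route or by adding memory.

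- With constant steps on quadratic costs, one random shuffle gives order $1/(\sqrt m\,n)$. A new shuffle in every cycle gives order $1/T+1/(\sqrt m\,n^{3/2})$. Both are tight up to logarithms; see [5], [6], [10].
- Reversing every second cycle gives, on quadratics and up to logarithms, $1/T+n^{-3/2}$ for a fixed order and $1/T+1/(\sqrt m\,n^{5/2})$ for a random one [7].
- Orders computed from stored gradients give $1/T$ up to logarithms [8]. No sequence of orders does better with a constant step size [9].
- Methods that aggregate past gradients can converge linearly in the absence of noise [11].

The survey [10] notes that lower bounds for varying step sizes are missing in most settings. The omission matters, since ordinary gradient descent can be accelerated by its step sizes alone [12].

Our main contribution is to determine, up to logarithms, the best incremental error that (1) can attain with step sizes in $[0,1/L]$. We assume that the Hessians are Lipschitz and treat the condition number as a constant.

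| Route | Attained here | Lower bound for all steps in $[0,1/L]$ |
|---|---|---|
| Ring in a given order | $\log^2 n/n^2+1/T$ | $1/n^2+1/T$ |
| Ring in random order, $n\ge C_0\ln^3(dT)$ | $\log^2T/T$ | $1/T$, for every route |

For $n\le m$, the first line squares the classical rate up to a logarithmic factor. It does so without reordering the sensors and without long steps: each sensor skips some of its updates according to a precomputed pattern. The second line shows that one shuffle and a decreasing schedule are nearly as good as any choice of route and step sizes.

Section II describes the tools that we use. Section III presents the two schedules and their convergence rates. Section IV gives the lower bounds, and Section V concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

Throughout, we write

$$b_i=\nabla f_i(x^*),\qquad H_i=\nabla^2f_i(x^*),\qquad H=\nabla^2 f(x^*).$$

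Note that $\sum_i b_i=0$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

### A. The precedence matrix

A *round* is a sequence of $M$ updates with a common step size $\eta/M$, in which every sensor updates equally often. Number its updates $1,\dots,M$. The *precedence matrix* $\omega$ of the round has as its $(i,j)$ entry the average of $\operatorname{sgn}(t-s)$ over the updates $t$ of sensor $i$ and the updates $s$ of sensor $j$. It is antisymmetric, with entries in $[-1,1]$.

A noise-free round started at $x^*$ moves the iterate, to second order in $\eta$, by $(\eta/M)^2\sum_{s<t}H_{i_t}b_{i_s}$. This expansion is standard [6]. For an $m\times m$ matrix $A$, define

$$\Gamma(A)=\frac1{m^2}\sum_{i,j}A_{ij}H_ib_j .$$

We have $2\cdot 1\{s<t\}=1+\operatorname{sgn}(t-s)-1\{s=t\}$ and $\sum_s b_{i_s}=0$. Therefore

$$\frac1{M^2}\sum_{s<t}H_{i_t}b_{i_s}=\frac12\Gamma(\omega)-\frac1{2M^2}\sum_tH_{i_t}b_{i_t}.\tag{2}$$

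The first term produces the error $1/n$, and the second produces the error $1/T$. A cycle followed by its reverse has $\omega=0$, which is the principle of Strang splitting [13]. On a one-way ring, however, visiting the sensors in reverse takes about $m$ cycles.

### B. The cut norm

For $m\times m$ matrices, let

$$\langle A,B\rangle=\frac1{m^2}\sum_{i,j}A_{ij}B_{ij},\qquad \|A\|_\square=\frac1{m^2}\max_{u,v\in[-1,1]^m}u^{\mathsf T}Av .$$

The maximum is attained at sign vectors. Sign vectors that attain half of it can be found in randomized polynomial time [17].

Grothendieck's inequality (see [17]) states that $|\sum A_{ij}\,p_i^{\mathsf T}q_j|\le 2m^2\|A\|_\square$ for vectors $p_i,q_j$ of norm at most one, in any dimension. Suppose that $\|H_i\|\le L$ and $\|b_j\|\le G$. Taking $p_i=H_iy/L$ for a unit vector $y$, and $q_j=b_j/G$, gives

$$\|\Gamma(A)\|\le 2LG\,\|A\|_\square.\tag{3}$$

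So we need not make each $\omega$ vanish. It is enough to keep the running sum of the precedence matrices small in cut norm, and this requires no knowledge of the data.

## III. ACCELERATED STEP-SIZE SCHEDULES

### A. A prescribed route

Fix a route of $n\ge2$ cycles, whose orders may differ. Put

$$\ell=\lceil\log_2n\rceil,\qquad N=128\ell,\qquad M=mN/2,\qquad K_0=\lfloor n/N\rfloor .$$

Divide the first $K_0N$ cycles into $K_0$ blocks of $N$ cycles, and each block into four equal quarters. The updates in block $k$ will form round $k$. Starting from $\Omega_0=0$, do the following for $k=1,\dots,K_0$.

1. Choose $u,v\in\{-1,1\}^m$ such that
$$u^{\mathsf T}\Omega_{k-1}v\ge\tfrac12m^2\|\Omega_{k-1}\|_\square,\qquad \mathbf 1^{\mathsf T}\Omega_{k-1}(u+v)\le0.\tag{4}$$
The second condition can always be met by changing the signs of both vectors.
2. Make sensor $i$ active in quarter 1 if $u_i=1$, and in quarter 3 otherwise. Make it also active in quarter 2 if $v_i=1$, and in quarter 4 otherwise.
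3. An inactive sensor uses step size zero. An active sensor uses step size $\eta_k/M$, where
$$\eta_k=\frac4{\mu(k+k_0)},\qquad k_0=\frac{36L^2}{\mu^2}.$$
4. Set $\Omega_k=\Omega_{k-1}+\omega_k$, where $\omega_k$ is the precedence matrix of the $M$ active hops.

Among the integers in $[K_0/2,K_0-1]$, let $K$ minimize the value $u^{\mathsf T}\Omega_Kv$ found in step 1 of round $K+1$. Set all step sizes after round $K$ to zero. If $K_0<2$, set all step sizes to zero.

We call this the *balanced schedule*. It depends only on the route, $\mu$ and $L$, and its steps lie in $[0,1/L]$. Our main theorem is the following.

**Theorem 1:** Suppose that these conditions hold.

1) Each $f_i$ is twice differentiable on $\mathbb R^d$, with $\|\nabla^2f_i\|\le L$, and $\nabla^2f_i$ is $\rho$-Lipschitz.
2) The average $f$ is $\mu$-strongly convex.
3) $\|\nabla f_i(x^*)\|\le G$ for all $i$, and $\|z_0-x^*\|\le D$.
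4) Given the route and the past, $\xi_t$ has mean zero and $E\|\xi_t\|^2\le\sigma^2$.

Then, for every prescribed route of $n\ge2$ cycles, the balanced schedule gives

$$E\|z_T-x^*\|\le C\left(\frac{\log^2n}{n^2}+\frac1{mn}+\frac\sigma{\sqrt{mn}}\right).$$

The constant $C$ depends only on $\mu,L,\rho,G$ and $D$.

Some remarks are in order. Condition 1 concerns the expected costs. It covers linear least squares, and it covers nonsmooth robust losses when the measurement noise smooths them sufficiently. Section IV shows that Lipschitz gradients alone are not enough. Condition 2 does not require the individual costs to be convex. The constant $C$ does not depend on the dimension or on the number of sensors.

The schedule works for the following reason. In the four quarters, the relative weights of the sensors deviate from uniform by $u,v,-u,-v$. These deviations cancel to first order. To second order they leave a multiple of $vu^{\mathsf T}-uv^{\mathsf T}$ in the precedence matrix, as in the commutator maneuvers of nonlinear control [15]. Rule (4) aims this term against the largest part of the accumulated imbalance. The potential argument that controls the imbalance is modeled on the cut decomposition of Frieze and Kannan [16].

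### B. A ring in random order

If the order of the ring is random, no skipping is needed and the term $\log^2n/n^2$ disappears.

**Theorem 2:** Let Conditions 1–4 hold, with $m,n\ge2$. Draw one order uniformly at random and use it in all $n$ cycles. Let $p=\lceil\ln T\rceil$ and

$$\alpha_t=\frac{8p(p+1)}{\mu T}\left(1-\frac tT\right)^{p}.\tag{5}$$

There are constants $C_0$ and $C$, depending only on $\mu,L,\rho,G$ and $D$, such that $n\ge C_0\ln^3(dT)$ implies

$$E\|z_T-x^*\|\le C\left(\frac{\ln^2T}{T}+\frac{\sigma\ln T}{\sqrt T}\right).$$

After polylogarithmically many cycles, the incremental error is thus of order $1/m$, up to logarithms. The shuffling and reversal bounds quoted in Section I give order $1/\sqrt m$ in this range.

The gain comes from the high-order zero of (5) at $t=T$. It makes the total influence of every sensor on the last iterate almost the same. Smooth windows accelerate quasiperiodic averages for a similar reason [18].

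## IV. EXAMPLES AND LOWER BOUNDS

In each example, $m\ge2$ and there are two costs $f_+$ and $f_-$. A *placement* gives each of them to $\lfloor m/2\rfloor$ sensors. If $m$ is odd, the remaining sensor has zero cost. The minimizer is $x^*=0$, and there is no noise unless stated.

First suppose that all sensors use the same step size within a cycle, as in [1]. Take $f_\pm(x)=\frac12(x\pm1)^2$ and $z_0=1$, and place all copies of $f_+$ before those of $f_-$. With $a=(1-\alpha)^{\lfloor m/2\rfloor}$, a cycle of step size $\alpha$ maps $x>0$ to

$$a^2x+(1-a)^2\ge\frac x{1+x}.$$

Hence $z_T\ge1/(n+1)$ for every sequence of real step sizes of this kind. Varying the step size within a cycle is therefore necessary.

For general schedules, we write $z=(x,y)$, start from $z_0=(1,0)$, and take

$$f_\pm(x,y)=\tfrac12x^2+2y^2\mp x(1+y).\tag{6}$$

Both Hessians are positive definite, so these are least squares costs up to additive constants. Conditions 1–3 hold with $L=5$, $\mu=2/3$, $\rho=0$ and $G=D=1$. We also consider

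$$f_\pm(x,y)=\tfrac12\|z\|^2-\tfrac16\,y\|z\|\mp x.\tag{7}$$

These costs are strongly convex with Lipschitz gradients, but they have no second derivative at the origin.

**Theorem 3:** There is an absolute constant $c>0$ for which the following statements hold.

1) For the costs (6), every placement, every route of $T$ hops and all step sizes in $[0,1/5]$,
$$\|z_T-x^*\|\ge c/T.$$
2) Fix a route of $T=mn$ hops that moves only between neighbors on a ring, in either direction and with pauses allowed. There is a placement of the costs (6) such that, for all step sizes in $[0,1/5]$,
$$\|z_T-x^*\|\ge c/n^2.$$
3) For the costs (7), statement 2 holds with $c/n$ in place of $c/n^2$.

The theorem restricts which points can be reached at all. It therefore covers random schedules, line searches within $[0,1/5]$, and step sizes chosen with knowledge of $x^*$. In statement 1, the route may be chosen with that knowledge too. This extends the dependence on $T$ proved in [9] from constant step sizes to arbitrary ones in the stated range. Statement 2 is related to the order-two barrier for splitting methods with positive coefficients [14]. That barrier concerns the local error of a fixed formula, whereas here the entire run may be optimized.

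Now add zero-mean noise to the quadratic examples, and fix the route and the schedule. The mean of the iterate follows the noise-free recursion, so the same lower bounds hold for $E\|z_T-x^*\|$. The term $\sigma/\sqrt T$ is the usual statistical limit for estimating a mean.

These results tell us how long a ring in a given order must run, for fixed $\sigma>0$, before its worst-case error is of the centralized order $1/\sqrt{mn}$. With one step size per cycle it needs at least order $m$ cycles. With the balanced schedule, order $m^{1/3}\log^{4/3}m$ cycles suffice. Every prescribed schedule with steps in $[0,1/L]$ needs at least order $m^{1/3}$ cycles.

## V. CONCLUDING REMARKS

We have found, up to logarithms, the best last-iterate rate of the incremental gradient recursion with steps in $[0,1/L]$, for unconstrained strongly convex problems with Lipschitz gradients and Hessians. The optimal incremental error on a given ring is $1/n^2+1/(mn)$. A one-way ring attains it, and the freedom to reverse direction improves it by at most a logarithmic factor.

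Several questions remain. We have not optimized the numerical constants or the dependence on $L/\mu$, and we do not know whether the logarithms are needed. The lower bounds do not cover negative or arbitrarily long steps. The upper bounds do not treat the projection onto a constraint set that is allowed in [1].

## APPENDIX

In Parts A and B, $C$ denotes constants that depend only on $\mu,L,\rho,G$ and $D$. We write $\|X\|_2=(E\|X\|^2)^{1/2}$.

### A. Proof of Theorem 1

If $K_0<2$, then $n$ is bounded by an absolute constant and the claim is trivial. Assume that $K_0\ge2$. We first bound the accumulated imbalance.

**Lemma 1:** $\sum_{k=0}^{K}\|\Omega_k\|_\square\le18K$ and $\|\Omega_K\|_\square\le54$.

*Proof:* Consider round $k$, and write $\Omega=\Omega_{k-1}$. Let $w_{l,i}$ equal 2 if sensor $i$ is active in cycle $l$ of the block, and 0 otherwise. In the four quarters its values are $1+u_i$, $1+v_i$, $1-u_i$ and $1-v_i$. Let $\Sigma^l_{ij}$ be the sign of the position of $i$ minus the position of $j$ in cycle $l$. Then

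$$(\omega_k)_{ij}=\frac1{N^2}\sum_{l,l'}\operatorname{sgn}(l-l')\,w_{l,i}w_{l',j}+\frac1{N^2}\sum_lw_{l,i}w_{l,j}\Sigma^l_{ij}.$$

Call these two matrices $\omega'$ and $\omega''$. In $\omega'$, pairs of cycles from the same quarter cancel. Expanding the remaining terms gives

$$\omega'_{ij}=\tfrac18(v_iu_j-u_iv_j)+\tfrac14(u_j+v_j-u_i-v_i).$$

By antisymmetry of $\Omega$ and by (4),

$$\langle\Omega,\omega'\rangle=-\frac{u^{\mathsf T}\Omega v}{4m^2}+\frac{\mathbf 1^{\mathsf T}\Omega(u+v)}{2m^2}\le-\frac18\|\Omega\|_\square.\tag{8}$$

To bound $\omega''$, fix a cycle $l$ and put $a_i=w_{l,i}/2$. List the sensors in their visiting order. Split the list into two nearly equal halves, and repeat within each half, to depth $\ell$.

At a given depth, each group $I$ splits into an earlier part $I^-$ and a later part $I^+$. Give the groups independent uniform signs $\epsilon_I$. Set $p_i=\epsilon_Ia_i$ for $i\in I^+$ and $q_j=\epsilon_Ia_j$ for $j\in I^-$, with all other entries zero. Then

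$$\Big|\sum_I\sum_{i\in I^+,\,j\in I^-}a_ia_j\Omega_{ij}\Big|=|E\,p^{\mathsf T}\Omega q|\le m^2\|\Omega\|_\square .$$

The pairs first separated at this depth contribute twice the sum on the left to $\sum_{i,j}a_ia_j\Omega_{ij}\Sigma^l_{ij}$.

The final groups have size at most $\lceil m/2^\ell\rceil$. So at most $m^2/2^\ell\le m^2/n$ ordered pairs $i\ne j$ are never separated. Since $|\Omega_{ij}|\le n$, these pairs contribute at most $m^2$. Summing over the depths and over the $N$ cycles,

$$|\langle\Omega,\omega''\rangle|\le\frac4N\big(2\ell\|\Omega\|_\square+1\big)\le\frac1{16}\|\Omega\|_\square+\frac1{32}.\tag{9}$$

As $\langle\omega_k,\omega_k\rangle\le1$, inequalities (8) and (9) give

$$\langle\Omega_k,\Omega_k\rangle\le\langle\Omega_{k-1},\Omega_{k-1}\rangle-\tfrac18\|\Omega_{k-1}\|_\square+\tfrac{17}{16}.$$

Summing over $k$ yields $\sum_{k<K_0}\|\Omega_k\|_\square\le9K_0\le18K$.

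The interval $[K_0/2,K_0-1]$ contains at least $K_0/3$ integers, so one of them has $\|\Omega_k\|_\square\le27$. The definition of $K$ and (4) now give $\|\Omega_K\|_\square\le54$. ∎

Next we describe the effect of one round.

**Lemma 2:** Consider a round with $\eta\le\mu/(9L^2)$ and precedence matrix $\omega$. Let $e$ and $e^+$ be the values of $z-x^*$ before and after it. Let $\bar\xi$ be the average of its $M$ noise terms, and put $\bar\sigma=\sigma/\sqrt M$. Conditionally on the past,

$$E\|e^+\|^2\le(1-\mu\eta)\|e\|^2+C\eta^3+C\eta^2\bar\sigma^2.\tag{10}$$

Moreover,

$$e^+=(I-\eta H)e+\tfrac12\eta^2\Gamma(\omega)-\eta\bar\xi+\zeta,\tag{11}$$

where

$$E\|\zeta\|\le C\big[\eta\|e\|^2+\eta^3+\eta^2(\bar\sigma+\bar\sigma^2+1/M)\big].$$

*Proof:* Let $\Delta_t$ be the displacement after $t$ updates, and let $\Delta=\max_t\|\Delta_t\|_2$. The noise terms are orthogonal, so (1) gives $\Delta\le\eta(G+L\|e\|+L\Delta+\bar\sigma)$. Since $\eta L\le1/2$,

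$$\Delta\le2\eta(G+L\|e\|+\bar\sigma).\tag{12}$$

Every sensor updates equally often. Hence $e^+$ differs from $e-\eta\nabla f(x^*+e)-\eta\bar\xi$ by at most $\eta L\Delta$ in $\|\cdot\|_2$. Also, $\|e-\eta\nabla f(x^*+e)\|\le(1-\mu\eta)\|e\|$. Young's inequality gives

$$E\|e^+\|^2\le\Big(1+\frac{\mu\eta}2\Big)\big[(1-\mu\eta)^2\|e\|^2+\eta^2\bar\sigma^2\big]+\frac{36\eta^3L^2}{\mu}\big(G^2+L^2\|e\|^2+\bar\sigma^2\big).$$

The coefficient of $\|e\|^2$ is $1-\frac32\mu\eta+\frac12(\mu\eta)^3+36\eta^3L^4/\mu$. It is at most $1-\mu\eta$ when $\eta\le\mu/(9L^2)$. This proves (10).

For (11), write the gradient used in update $t$ as

$$b_{i_t}+H_{i_t}(e+\Delta_{t-1})+r_t,\qquad \|r_t\|\le\rho\big(\|e\|^2+\|\Delta_{t-1}\|^2\big).$$

Summing over the round,

$$e^+=(I-\eta H)e-\eta\bar\xi-\frac\eta M\sum_t\big(H_{i_t}\Delta_{t-1}+r_t\big).$$

Recursion (1) also gives

$$\Big\|\Delta_{t-1}+\frac\eta M\sum_{s<t}b_{i_s}\Big\|_2\le\eta\big(L\|e\|+L\Delta+\bar\sigma\big).$$

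Substitute this, and apply (2) and (12). The last term of (2) has norm at most $LG/(2M)$. The stated bound on $\zeta$ follows after using $\eta^2\|e\|\le\eta\|e\|^2+\eta^3$. ∎

We now combine the rounds. Let $e_k$ be the error after round $k$. The choice of $k_0$ ensures that $\eta_k\le\mu/(9L^2)$. For $0\le j\le k$ and $k\ge1$,

$$\prod_{r=j+1}^k(1-\mu\eta_r)\le\Big(\frac{j+1+k_0}{k+1+k_0}\Big)^4\le C\Big(\frac{j+1}k\Big)^4.\tag{13}$$

Iterating (10) therefore gives

$$E\|e_k\|^2\le C\big(k^{-2}+\bar\sigma^2/k\big).\tag{14}$$

Note that $K\ge n/(4N)$, so $MK\ge T/8$ and $\bar\sigma/\sqrt K\le\sqrt8\,\sigma/\sqrt T$. If $\bar\sigma>\sqrt K$, then (14) already proves the theorem. Assume that $\bar\sigma\le\sqrt K$.

Put $P_k=\prod_{r=k+1}^K(I-\eta_rH)$. Iterating (11),

$$e_K=P_0e_0+\frac12\sum_{k=1}^K\eta_k^2P_k\Gamma(\omega_k)-\sum_{k=1}^K\eta_kP_k\bar\xi_k+\sum_{k=1}^KP_k\zeta_k .$$

By (13), $\|P_k\|\le C((k+1)/K)^4$. The first term is thus at most $CK^{-4}$. By orthogonality, the noise sum has expected norm at most $C\bar\sigma/\sqrt K$. By (14),

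$$E\|\zeta_k\|\le C\big[k^{-3}+(\bar\sigma+\bar\sigma^2+1/M)k^{-2}\big].$$

So the last sum has expected norm at most $C[K^{-2}+1/(MK)+\bar\sigma/\sqrt K]$.

For the remaining sum, put $A_k=\eta_k^2P_k$. Then $\|A_K\|\le CK^{-2}$, and

$$\|A_k-A_{k+1}\|=\big\|P_{k+1}\big[\eta_k^2(I-\eta_{k+1}H)-\eta_{k+1}^2I\big]\big\|\le CK^{-3}.$$

Summation by parts gives

$$\sum_{k=1}^KA_k\Gamma(\omega_k)=A_K\Gamma(\Omega_K)+\sum_{k=1}^{K-1}(A_k-A_{k+1})\Gamma(\Omega_k).$$

By (3) and Lemma 1, this has norm at most $CK^{-2}$. We conclude that

$$E\|e_K\|\le C\Big(\frac1{K^2}+\frac1{MK}+\frac{\bar\sigma}{\sqrt K}\Big).$$

Since $z_T-x^*=e_K$, $K\ge n/(512\ell)$ and $MK\ge T/8$, the theorem follows. ∎

### B. Proof of Theorem 2

Put $\Lambda=8p/\mu$ and $\alpha=(p+1)\Lambda/T$, so that $\alpha_t=\alpha(1-t/T)^p$ for $0\le t\le T$. We must show that $e_t=z_t-x^*$ satisfies

$$E\|e_T\|\le C(\alpha+\sigma\sqrt\alpha).$$

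By taking $C_0$ large, we may assume that $n\ge24p^2$ and that $m\alpha\ln(dT)$ is smaller than any required constant.

Let $B_i=H_i-H$, and define

$$S_t=\sum_{s\le t}b_{i_s},\qquad U_t=\sum_{s\le t}B_{i_s},\qquad Q_t=\sum_{s\le t}U_sb_{i_s}.$$

The sequences $S_t$ and $U_t$ have period $m$. Let $\beta=\max_t\|S_t\|$ and $\gamma=\max_t\|U_t\|$. Both are at most $Cm$. Finally, let $\tau_t=\sum_{s=1}^t\alpha_s$. Comparison with an integral gives

$$0\le\Lambda(1-t/T)^{p+1}-(\tau_T-\tau_t)\le\alpha.\tag{15}$$

In particular, $e^{-\mu\tau_T/2}\le CT^{-4}$.

*Step 1: The random order.* We claim that

$$E(\beta^2+\gamma^2)\le Cm\ln(dT),\qquad E\|Q_t\|\le Cm\quad(t\le m).\tag{16}$$

We use the matrix Hoeffding inequality [19], which also holds for sampling without replacement [20]. Consider a collection of symmetric $d\times d$ matrices with sum zero and norms at most $a$. The inequality states that the sum of $t$ sampled matrices has norm at least $x$ with probability at most $2d\exp(-x^2/(8ta^2))$. Apply it to the $B_i$ and to the symmetric dilations of the $b_i$. A union bound over $t\le m$ and integration of the tail give the first claim.

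For the second claim, $Q_t=\sum_{r\le s\le t}B_{i_s}b_{i_r}$. The terms with $r=s$ contribute at most $Cm$. Expand the expected squared norm of the rest into terms indexed by four positions, and sort these terms by the number of distinct positions.

- There are $O(m^2)$ terms with two distinct positions, each bounded by $C$.
- There are $O(m^3)$ terms with three distinct positions. Some position occurs only once. Average its factor, given the other two sensors. Since $\sum b_i=0$ and $\sum B_i=0$, the term is at most $C/m$.
- There are $O(m^4)$ terms with four distinct positions. Averaging one factor gives $-1/(m-3)$ times a sum of three terms, each with three distinct positions. So the term is at most $C/m^2$.

The total is at most $Cm^2$, which proves (16).

*Step 2: A preliminary bound.* Condition on the order, and put $\lambda=\alpha\beta+\sigma\sqrt\alpha$. We show that

$$\|e_t\|_2\le C\big(e^{-\mu\tau_t/2}+\lambda\big).\tag{17}$$

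Let $\psi_i(y)=\nabla f_i(x^*+y)-b_i$, which is $L$-Lipschitz and vanishes at 0. The shifted error $y_t=e_t+\alpha_tS_t$ satisfies

$$y_t=y_{t-1}-\alpha_t\psi_{i_t}(y_{t-1})-\alpha_t\xi_t+\epsilon_t,\qquad\|\epsilon_t\|\le\beta(\alpha_{t-1}-\alpha_t+L\alpha\alpha_t).$$

Consider cycle $k$. Let $h_k\le m\alpha$ be the sum of its step sizes, let $\delta_k=\alpha_{(k-1)m}-\alpha_{km}$, and let $Y=y_{(k-1)m}$. Put $a=\max(\|Y\|_2,A\lambda)$, where the constant $A\ge1$ is chosen below.

Within this cycle, the norms of the $\epsilon_t$ add up to at most $a(\delta_k/\alpha+Lh_k/A)$. Every partial sum of the terms $\alpha_t\xi_t$ has $\|\cdot\|_2$ at most $a\sqrt{h_k}/A$. As in (12),

$$\|y_t-Y\|_2\le2a\big(Lh_k+\sqrt{h_k}/A+\delta_k/\alpha+Lh_k/A\big).\tag{18}$$

Each step size in the cycle differs from $h_k/m$ by at most $\delta_k$, and $m\delta_k\le\delta_k/\alpha$. Therefore

$$y_{km}=Y-h_k\nabla f(x^*+Y)-\sum_t\alpha_t\xi_t+Z,\qquad\|Z\|_2\le Ca\big(\delta_k/\alpha+h_k^2+h_k/A\big),$$

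with $C$ independent of $A$. The part without $Z$ has $\|\cdot\|_2$ at most $a[(1-\mu h_k)^2+h_k/A^2]^{1/2}$. For $A$ large and $m\alpha$ small, it follows that

$$\|y_{km}\|_2\le\max\big(\|Y\|_2,A\lambda\big)\,\exp\big(-\mu h_k/2+C\delta_k/\alpha\big).$$

Iterate this inequality, using $\sum_k\delta_k=\alpha$. Then (18) and $\|e_t-y_t\|\le\alpha\beta$ give (17).

If $\sigma\sqrt\alpha>1$, the theorem follows from (17). Assume from now on that $\sigma\sqrt\alpha\le1$.

*Step 3: Reduction to a linear term.* Let

$$P_t=\prod_{s=t+1}^T(I-\alpha_sH),\qquad W_t=\alpha_tP_t,\qquad q_t=e^{-\mu(\tau_T-\tau_t)}.$$

Then $W_T=0$, $\|P_t\|\le q_t$ and $\sum_t\alpha_tq_t^{1/2}\le C$. Also,

$$\|W_t-W_{t+1}\|\le(\alpha_t-\alpha_{t+1}+L\alpha\alpha_{t+1})\,q_{t+1}.$$

These bounds imply

$$\sum_t\|W_t\|\le C,\qquad\sum_t\|W_t-W_{t+1}\|\le C\alpha,\qquad\sum_t\|\alpha_tW_t-\alpha_{t+1}W_{t+1}\|\le C\alpha^2.\tag{19}$$

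Linearizing (1) at $x^*$, with remainders $\|r_t\|\le\rho\|e_{t-1}\|^2/2$, gives

$$e_T=P_0e_0-\sum_tW_t\big(b_{i_t}+B_{i_t}e_{t-1}+r_t+\xi_t\big).\tag{20}$$

Whenever we use (17) below, its exponential part appears multiplied by $q_t$, up to a constant. That product is at most $CT^{-4}$. There are at most $T$ terms, each with a further factor of at most $Cm$. These parts, together with $P_0e_0$, therefore contribute at most $CT^{-2}\le C\alpha$.

Given the order, the noise sum in (20) has expected norm at most $C\sigma\sqrt\alpha$. The remainders contribute at most $C(\lambda^2+\alpha)$. For the terms containing $B_{i_t}=U_t-U_{t-1}$, summation by parts gives

$$\sum_tW_tB_{i_t}e_{t-1}=\sum_{t<T}(W_t-W_{t+1})U_te_t+\sum_{t<T}\alpha_tW_tU_t\big[b_{i_t}+\psi_{i_t}(e_{t-1})+\xi_t\big].$$

By (17), (19) and orthogonality of the noise, everything on the right except $\sum_t\alpha_tW_tU_tb_{i_t}$ has conditional expected norm at most $C(\alpha\gamma\lambda+\alpha)$.

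For that exception, put $\tilde Q_t=Q_t-tQ_m/m$. This sequence has period $m$, and $E\|\tilde Q_t\|\le Cm$ by (16). We have $U_tb_{i_t}=Q_m/m+\tilde Q_t-\tilde Q_{t-1}$. The matrices $W_t$ are deterministic, so another summation by parts and (19) give

$$E\Big\|\sum_t\alpha_tW_tU_tb_{i_t}\Big\|\le C(\alpha+\alpha^2m)\le C\alpha .$$

Finally, $\alpha\gamma\le C$ and $\sigma\sqrt\alpha\le1$. Averaging over the order with (16),

$$E(\lambda^2+\alpha\gamma\lambda)\le C\big(\alpha^2m\ln(dT)+\sigma\sqrt\alpha\big)\le C(\alpha+\sigma\sqrt\alpha).$$

It remains to show that $\|\sum_tW_tb_{i_t}\|\le C\alpha$.

*Step 4: The linear term.* Define

$$\Phi(s)=\alpha s^p\exp(-\Lambda s^{p+1}H).$$

Compare eigenvalues, using (15) and $-x-x^2\le\ln(1-x)\le-x$ for $0\le x\le1/2$. This gives

$$\|W_t-\Phi(1-t/T)\|\le C\alpha\,\alpha_t(1+\tau_T-\tau_t)\,q_t\le C\alpha\,\alpha_tq_t^{1/2}.$$

So replacing $W_t$ by $\Phi(1-t/T)$ changes the sum by at most $C\alpha$.

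We bound the derivatives of $\Phi$ by Cauchy's estimate. Let $w$ be a complex number within $1/(4(p+1))$ of a point $s\in[0,1]$. Then $|w|^p\le2$, and the following hold.

- If $s\le1/2$, then $\Lambda L|w|^{p+1}\le\Lambda L(5/8)^{p+1}\le C$.
- If $s\ge1/2$, then $|\arg w^{p+1}|\le\pi/4$, so $\operatorname{Re}w^{p+1}\ge0$.
- If $s=1$, then also $|w|^{p+1}\ge3/4$, so $\operatorname{Re}w^{p+1}\ge1/2$.

Hence $\|\Phi(w)\|\le C\alpha$ in all cases, and $\|\Phi(w)\|\le C\alpha e^{-4p}$ when $s=1$. For $0\le j\le p$ we obtain

$$\max_{[0,1]}\|\Phi^{(j)}\|\le C\alpha(8p^2)^j,\qquad\|\Phi^{(j)}(1)\|\le C\alpha(8p^2)^je^{-4p}.$$

Moreover, $\Phi^{(j)}(0)=0$ for $j<p$.

The sensor in position $l$ of the ring has total weight $\sum_{k=0}^{n-1}\Phi((k+\theta)/n)$, where $\theta=1-l/m$. Apply the Euler–Maclaurin formula with offset $\theta$. The $j$th Bernoulli polynomial is bounded by $j!$ on $[0,1]$, so

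$$\Big\|\sum_{k=0}^{n-1}\Phi\Big(\frac{k+\theta}n\Big)-n\int_0^1\Phi\Big\|\le\sum_{j=0}^{p-1}n^{-j}\|\Phi^{(j)}(1)\|+n^{1-p}\max_{[0,1]}\|\Phi^{(p)}\|.$$

Since $n\ge24p^2$ and $3^p\ge T$, the right side is at most $C\alpha(e^{-4p}+n3^{-p})\le C\alpha/m$. Thus all $m$ sensors have the same matrix weight, up to $C\alpha/m$. The common part cancels because $\sum_ib_i=0$. The linear term is therefore at most $C\alpha$. ∎

### C. Proof of Theorem 3

In this part all constants are absolute. Updates by a sensor with zero cost do nothing, and we ignore them. A *run* is a maximal sequence of consecutive updates that use the same cost.

Both pairs of costs will be seen to have 5-Lipschitz gradients, and both satisfy $\nabla f_\pm(0)=(\mp1,0)$. For each pair, we find a function $V$ that vanishes at the optimum and that no update can reduce quickly. Write $z^+=z+(\Delta x,\Delta y)$ for one update with step size $\alpha\in[0,1/5]$.

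*Step 1: The function $V$.* For the costs (6), take

$$V(x,y)=x^2-y^2-2y .$$

Here $\Delta x=\alpha(\pm(1+y)-x)$ and $\Delta y=\alpha(\pm x-4y)$. The sign-dependent terms cancel to first order, and direct expansion gives

$$V(z^+)=(1-4\alpha)V(z)+\alpha(2x^2+4y^2)+(\Delta x)^2-(\Delta y)^2 .$$

By the Cauchy–Schwarz inequality,

$$(\Delta y)^2\le\tfrac92\alpha^2(2x^2+4y^2)\le\tfrac9{10}\alpha(2x^2+4y^2).$$

Hence

$$V(z^+)\ge(1-4\alpha)V(z)+\tfrac15\alpha\|z\|^2+(\Delta x)^2.\tag{21}$$

For the costs (7), take $V(x,y)=y+x^2/100$. The function $y\|z\|$ is continuously differentiable, and its Hessian has norm at most 3 away from the origin. So the costs are $\frac12$-strongly convex with $\frac32$-Lipschitz gradients. It follows that $\|z^+\|\le(1-\alpha/2)\|z\|+\alpha$. The iterates therefore stay in the disc $\|z\|\le2$, where $|\Delta x|\le4\alpha$. Thus

$$y+\Delta y\ge(1-\alpha)y+\tfrac16\alpha\|z\|,\qquad(x+\Delta x)^2\ge x^2-8\alpha\|z\|+(\Delta x)^2 .$$

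Combining these,

$$V(z^+)\ge(1-\alpha)V(z)+\tfrac1{12}\alpha\|z\|+\tfrac1{100}(\Delta x)^2.\tag{22}$$

Set $(\nu,q)=(4,2)$ for the costs (6), and $(\nu,q)=(1,1)$ for the costs (7). If $\|z\|\le1/10$, then $|\Delta x|\ge\alpha/2$. Otherwise $\alpha\|z\|^q\ge\alpha^2/20$. So (21) and (22) both imply, for some $c_1>0$,

$$V(z^+)\ge(1-\nu\alpha)V(z)+c_1\alpha\big(\|z\|^q+\alpha\big).\tag{23}$$

In both cases $V(z_0)>0$, and $V(z)\le3\|z\|$ when $\|z\|\le1$. It therefore suffices to bound $V(z_T)$ from below.

*Step 2: The loss in one update and in one run.* Fix $v>0$. Since $0\le1-\nu\alpha\le1$, inequality (23) gives

$$(v-V(z^+))_+\le(v-V(z))_++\alpha\big(\nu v-c_1\|z\|^q-c_1\alpha\big)_+.\tag{24}$$

The last term is at most $\nu^2v^2/(4c_1)$. Hence, if $V\ge v$ before an update, then $V\ge v-Cv^2$ after it.

Next suppose that $V\ge v$ at the start of a run. Let $v$ be small enough that $r=(\nu v/c_1)^{1/q}\le1/10$. Call an update *useful* if the last term of (24) is positive. A useful update starts in the disc $\|z\|\le r$ and has $\alpha\le r^q\le r$.

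A run is gradient descent on a single cost with $\alpha\le1/5$. Each update therefore reduces that cost by at least $\frac\alpha2\|\nabla f_\pm(z)\|^2$. For a useful update, this reduction is at least $\alpha/8$. The cost varies by at most $3r$ over the disc.

Compare the values of the cost just before the first and the last useful updates of the run. This shows that the useful step sizes other than the last add up to at most $24r$. Including the last, they add up to at most $25r$. By (24), throughout the run,

$$V\ge v-25\nu vr=v-Cv^{1+1/q}.$$

*Step 3: Iteration.* Both estimates in Step 2 have the same form. For all small $v$, a lower bound $v$ is replaced by $v-Cv^{1+1/a}$, where $a=1$ for an update and $a=q$ for a run.

Put $v_j=\epsilon(j+1)^{-a}$. Take $\epsilon\le V(z_0)$ small enough that the estimates apply and $C\epsilon^{1/a}\le1/2$. Then

$$v_j-Cv_j^{1+1/a}\ge v_j\Big(1-\frac1{j+2}\Big)\ge v_{j+1}.$$

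By induction, $V\ge\epsilon/(T+1)$ after at most $T$ updates. This proves statement 1. Likewise,

$$V\ge\epsilon(J+1)^{-q}\quad\text{after at most }J\text{ runs.}\tag{25}$$

Finally, fix a route of $T=mn$ hops on the ring, and consider the $m$ arcs of $\lfloor m/2\rfloor$ consecutive sensors. A move between neighbors enters or leaves at most two of these arcs. So some arc is entered or left at most $2T/m=2n$ times.

Place $f_+$ on that arc and $f_-$ on $\lfloor m/2\rfloor$ of the other sensors. The route then has at most $2n+1$ runs. Statements 2 and 3 follow from (25), with $q=2$ and $q=1$ respectively. ∎
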